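\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\ACT}{\mathit{ACT}}
\newcommand{\Trk}{\mathit{Trk}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\last}{\mathit{last}}
\newcommand{\may}{\mathit{may}}
\newcommand{\must}{\mathit{must}}
\newcommand{\same}{\mathit{same}}
\newcommand{\uval}{\mathbf{u}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
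\newcommand{\Alw}{\mathsf{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pat}{\mathcal{P}}

\title{Three-valued Abstraction for Perfect-Recall Strategy Logic:\\ Soundness, Precision and Losslessness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Preservation Theorem of Belardinelli, Ferrando, Jamroga, Malvone and Murano asserts that defined truth values of Strategy Logic (SL) transfer from a three-valued abstraction to the concrete model. We show that it fails as stated, and replace it with a theorem that also accounts for the undefined values. For perfect-recall strategies, finitely many actions and any finite partition of the states, we define an abstraction on the same abstract states, with a decidable semantics that is sound for all of SL. A sentence is undefined only if a finite model with the same abstraction makes it true at one state of the class and false at another. Moreover, all sentences are defined at all abstract states exactly when the partition merges only SL-equivalent states. This rests on a Hennessy--Milner theorem for full SL, which also yields the coarsest such partition of a finite model in quasi-polynomial time.
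\end{abstract}

\section{Introduction}

Strategy Logic (SL) \cite{CHP10,MMPV14} specifies multi-agent systems by quantifying over strategies and binding them to agents. One strategy can be tested against several behaviours of the other agents, and this lets SL express solution concepts such as Nash equilibrium. Model checking is non-elementary in the formula \cite{MMPV14}, and realistic models have very many states. It is therefore natural to merge states and to verify a smaller model, on which some formulas are left undefined.

Belardinelli, Ferrando, Jamroga, Malvone and Murano \cite{BFJMM23} introduced this method for SL, using may and must transitions. Their main result, the Preservation Theorem \cite[Theorem~4.2]{BFJMM23}, says that every defined abstract value is the concrete value. It does not say when an undefined answer is unavoidable, or which partitions lose no information. It also needs a correction. A strategy observes the states visited, so merging two successors of a state removes strategies, and a universal sentence can turn from false to true.

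\paragraph{Our Contribution.}
We work with perfect recall and finitely many agents, atoms and actions. Concrete models may have infinitely many states, but partitions have finitely many classes. In Sec.~\ref{sec:sl} we refute the Preservation Theorem on five states. In Sec.~\ref{sec:three} we introduce abstract models that also record which joint actions lead to the same concrete successor. Their three-valued semantics is computed by two calls to an ordinary SL model checker. For a fixed sentence and action set, it can be computed in time polynomial in the abstract model.

The main result is Theorem~\ref{thm:main} in Sec.~\ref{sec:abs}, which has three parts.
\begin{enumerate}
\item \emph{Soundness.} Defined values are preserved, for all formulas and all finite partitions.
\item \emph{Optimality.} If a sentence is undefined at a class, then some finite model with the same abstraction gives it both truth values within that class. So no sound method that reads only our abstract model decides more sentences.
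\item \emph{Losslessness.} All sentences are defined at all classes if and only if each class consists of SL-equivalent states. No sound method that assigns values to classes can achieve this on any other partition.
\end{enumerate}
For the third part we characterise SL-equivalence by a bisimulation (Sec.~\ref{sec:bis}). It follows that, for finite models with at least two agents and two atoms, testing losslessness is polynomial-time Turing equivalent to graph isomorphism.

In Sec.~\ref{sec:comp} we return to the theorem of \cite{BFJMM23}. We give a sufficient condition for it, which is also necessary when the abstract model is two-valued. We also exhibit models on which that theorem holds but the method cannot prove a fixed true sentence after any merging of states, while two of our abstract states decide every sentence.

\paragraph{Related Work.}
The phenomenon behind our counterexample is known. Mogavero et al.\ \cite{MMPV17} show that SL is invariant under local isomorphism but not under bisimulation. Gutierrez et al.\ \cite{GHPW19} show that merging isomorphic subgames can destroy a Nash equilibrium, and they recover invariance by changing the notion of strategy. We keep the standard notion. Belardinelli, Dima and Murano \cite{BDM18} give bisimulations for fragments of SL, some with the Hennessy--Milner property \cite{HM85}. Our bisimulation relaxes local isomorphism just enough to capture equivalence in the full logic, for which we know of no earlier characterisation. Its treatment of actions follows the model theory of first-order logic without equality \cite{CDJ96}.

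Evaluating a formula over all completions of a partial model is the thorough semantics of Bruns and Godefroid \cite{BG00}. Our abstract models follow the proposal of Dams and Namjoshi \cite{DN05} to use tree automata as abstractions. Precision has been studied for the $\mu$-calculus \cite{SG06} and the alternating $\mu$-calculus \cite{AGJ04}, and strong preservation has been studied in abstract interpretation \cite{RT07}. Our small-model argument uses the idea by which Laroussinie and Markey \cite{LM13} decide satisfiability over a fixed set of actions, namely encoding strategies as labellings of a tree. Recently, \'Sliwka, Jamroga and Kurpiewski \cite{SJK26} gave a lossless abstraction of leaf modules in hierarchical models, for certain reachability and safety formulas of ATL.

\section{Reasoning about Strategies}\label{sec:sl}

We fix a set $\Ag=\{a_1,\dots,a_n\}$ of agents, with $n\ge1$, and a finite set $\AP$ of atoms. Both count as constants in complexity bounds.

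\subsection{Syntax}

\begin{definition}[SL Syntax]
For atoms $p$, agents $a$ and variables $x$, formulas are given by
\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\varphi\mid\forall x\varphi\mid(a,x)\varphi\mid\X\varphi\mid\varphi\U\varphi\mid\varphi\R\varphi .
\]
\end{definition}

We write $\neg\varphi$ for the dual of $\varphi$, and use $\leftrightarrow$ and $\Alw$ (always) as abbreviations. A variable is \emph{free} if it occurs in a binding outside the scope of its quantifiers. An agent is free if some temporal operator lies outside the scope of its bindings. A \emph{sentence} has no free variables or agents. For a tuple $\bar x$ of $n$ variables, possibly with repetitions, $(\bar x)$ abbreviates $(a_1,x_1)\cdots(a_n,x_n)$.

\subsection{Two-valued Semantics}

\begin{definition}[CGS]
A \emph{concurrent game structure} is a tuple $G=\langle\St,\Act,\tau,V\rangle$. Here $\St$ is a nonempty set of states, $\Act$ is a finite nonempty set of actions, $\tau:\St\times\ACT\to\St$ is the transition function on joint actions $\ACT=\Act^{\Ag}$, and $V:\St\to2^{\AP}$ is the labelling. It is \emph{finite} if $\St$ is.
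\end{definition}

We omit initial states, since preservation concerns every state of a class. As in \cite{BFJMM23}, a CGS need not be connected.

\paragraph{Tracks, Strategies, Plays.}
A \emph{track} is a finite nonempty sequence of states that follows transitions, and a \emph{path} is an infinite one. The set $\Trk(s)$ of tracks from $s$ forms the \emph{tree of $s$}. In it, $\rho$ has label $V(\last(\rho))$ and $\alpha$-successor $\rho\cdot\tau(\last(\rho),\alpha)$. A \emph{strategy} from $s$ is a function $\Trk(s)\to\Act$. An \emph{assignment} $\chi$ is a partial map from variables and agents to strategies. If $\chi$ is defined on all agents, its \emph{play} from $\rho$ is the sequence of tracks $\rho^0=\rho,\rho^1,\dots$, where $\rho^{i+1}$ is the successor of $\rho^i$ under the joint action $a\mapsto\chi(a)(\rho^i)$.

\begin{definition}[Two-valued Satisfaction]
Let $\rho\in\Trk(s)$, and let $\chi$ be defined on the free variables and agents of the formula. Boolean connectives have their usual meaning, and:
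\begin{itemize}[itemsep=0pt]
\item $(G,\chi,\rho)\models^2p$ iff $p\in V(\last(\rho))$;
\item $(G,\chi,\rho)\models^2\exists x\varphi$ iff $(G,\chi[x\mapsto f],\rho)\models^2\varphi$ for some strategy $f$;
\item $(G,\chi,\rho)\models^2(a,x)\varphi$ iff $(G,\chi[a\mapsto\chi(x)],\rho)\models^2\varphi$;
\item $(G,\chi,\rho)\models^2\X\varphi$ iff $(G,\chi,\rho^1)\models^2\varphi$;
\item $(G,\chi,\rho)\models^2\varphi\U\psi$ iff, for some $i$, $(G,\chi,\rho^i)\models^2\psi$ and $(G,\chi,\rho^j)\models^2\varphi$ for all $j<i$.
\end{itemize}
The operators $\forall$ and $\R$ are dual to $\exists$ and $\U$.\footnote{The three-valued clause for $\varphi\R\psi$ in \cite{BFJMM23} has $j\le i$, which corresponds to our $\varphi\R(\varphi\vee\psi)$. Nothing below depends on this difference.}
\end{definition}

This is the semantics of \cite{MMPV14,BFJMM23}, written by keeping the track instead of shifting the assignment. Truth is invariant under isomorphisms of trees that respect labels, joint actions and assignments. For a sentence, truth at $\rho$ depends only on $\last(\rho)$, and we write $(G,s)\models^2\varphi$. Two states, possibly of different CGSs, are \emph{SL-equivalent}, written $s\equiv s'$, if they satisfy the same sentences.

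\subsection{May/Must Abstraction}\label{sec:maymust}

We recall the construction of \cite{BFJMM23}. Given a finite CGS $G$ and an equivalence $\approx$ on its states, the model $\A(G)$ has the classes as its states. An atom has value $\top$ or $\bot$ at a class if it has that value at all members, and value $\uval$ (undefined) otherwise. The may transitions are $\tau^{\may}(q,\alpha)=\{[\tau(s,\alpha)]:s\in q\}$. The set $\tau^{\must}(q,\alpha)$ equals this set if it is a singleton, and is empty otherwise. Finally, $\Act^{\must}$ is a maximal set of actions, chosen by a fixed rule, all of whose profiles have a must successor at every class.

A may strategy maps abstract tracks to $\Act$, and a must strategy maps them to $\Act^{\must}$. In the semantics $\models^3$, conjunction and disjunction are minimum and maximum for $\bot<\uval<\top$, and bindings act as before. The formula $\exists x\varphi$ is $\top$ if some must strategy makes $\varphi$ equal to $\top$, and $\bot$ if all may strategies make it $\bot$. The clause for $\forall$ is dual. A temporal formula is $\top$ if the $\top$-values of its arguments verify it along all may plays, and $\bot$ if their $\bot$-values refute it along some must play. All other cases give $\uval$.

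Call $\A(G)$ \emph{standard} if its atoms are all defined and its may transitions are deterministic. It is then an ordinary CGS, on which $\models^3$ agrees with $\models^2$ \cite[Theorem~3.3]{BFJMM23}.

An abstract strategy $f$ lifts to $f^*(s_0\cdots s_k)=f([s_0]\cdots[s_k])$, and assignments lift pointwise. Theorem~4.2 of \cite{BFJMM23} asserts that, for all $\varphi$, $\chi$, $q$ and $t\in q$,
\begin{equation}\label{eq:old}
\begin{aligned}
(\A(G),\chi,q\models^3\varphi)=\top&\ \Rightarrow\ (G,\chi^*,t)\models^2\varphi,\\
(\A(G),\chi,q\models^3\varphi)=\bot&\ \Rightarrow\ (G,\chi^*,t)\not\models^2\varphi.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:false}
Both implications in \eqref{eq:old} fail for a CGS with five states, two agents and two actions, whose abstraction is standard.
\end{proposition}

\begin{proof}
Let the agents be $a,b$ and the actions $0,1$. At state $s$, action $i$ of $a$ leads to $u_i$. At both $u_0$ and $u_1$, action $j$ of $b$ leads to the absorbing state $w_j$. The atom $p$ holds only at $w_1$. Merging $u_0$ with $u_1$ gives a standard abstraction. Let
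\[
\varphi=\forall x\forall y\forall z\,\big((a,x)(b,z)\X\X p\ \vee\ (a,y)(b,z)\X\X\neg p\big).
\]
In $\A(G)$ both plays consult $z$ at the track $[s][u_0]$, so $\varphi$ is $\top$ and $\neg\varphi$ is $\bot$ at $[s]$. In $G$, the choices $x(s)=0$, $y(s)=1$ and $z(su_i)=i$ falsify both disjuncts.
\end{proof}

The proof in \cite{BFJMM23} uses the claim that every concrete strategy is the lift of an abstract one. The strategy $z$ above is not. Since the abstraction is standard, no semantics on these abstract models can both agree with $\models^2$ on standard models and satisfy \eqref{eq:old}. To have both properties, the abstraction must record more.

\section{Three-Valued Strategy Logic over Patterns}\label{sec:three}

\subsection{Pattern CGSs}

Let $m=|\ACT|$ and $[m]=\{1,\dots,m\}$, and fix a linear order on $\ACT$.

\begin{definition}[Pattern CGS]
A \emph{pattern CGS} is a tuple $M=\langle Q,\Act,\Theta\rangle$, where $Q$ is finite and nonempty, and $\Theta$ assigns a nonempty set of patterns to each $q\in Q$. A \emph{pattern} is a pair $(\nu,\theta)$ with $\nu\subseteq\AP$ and $\theta:\ACT\to Q\times[m]$. We put $\|M\|=\sum_q|\Theta(q)|$.
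\end{definition}

The equation $\theta(\alpha)=(q',i)$ says that $\alpha$ leads to successor number $i$ within the abstract state $q'$. The numbers only distinguish successors of one concrete state.

\begin{definition}[Conformance]
Let $H=\langle\St,\Act,\tau,V\rangle$ be a CGS and $h:\St\to Q$. A pattern $(\nu,\theta)$ \emph{fits} a state $s$ if $\nu=V(s)$ and, for all $\alpha,\beta\in\ACT$, the first component of $\theta(\alpha)$ is $h(\tau(s,\alpha))$ and
\[
\theta(\alpha)=\theta(\beta)\iff\tau(s,\alpha)=\tau(s,\beta).
\]
The CGS $H$ \emph{conforms} to $M$ via $h$ if, for every $s$, some pattern in $\Theta(h(s))$ fits $s$.
\end{definition}

An abstract assignment $\chi$ takes functions $Q^+\to\Act$ as values. Its lift $\chi^*$ to $H$ is obtained by applying $h$ to tracks, as in Sec.~\ref{sec:maymust}.

\subsection{Three-valued Semantics}

A \emph{resolver} $\sigma$ assigns to each word $w\in(Q\times[m])^+$ with last letter $(q,i)$ a pattern $\sigma(w)\in\Theta(q)$. It defines a CGS $M_\sigma$ whose states are these words. If $\sigma(w)=(\nu,\theta)$, then $w$ has label $\nu$ and $\alpha$-successor $w\cdot\theta(\alpha)$. This CGS conforms to $M$ via $w\mapsto q$.

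\begin{definition}[Three-valued Satisfaction]
The value $(M,\chi,q\models^*\varphi)$ is $\top$ if $(M_\sigma,\chi^*,(q,1))\models^2\varphi$ for every resolver $\sigma$. It is $\bot$ if this holds for no resolver, and $\uval$ otherwise. For sentences we omit $\chi$.
\end{definition}

A finite CGS is a pattern CGS with the single pattern $(V(s),\alpha\mapsto(\tau(s,\alpha),1))$ at each state $s$. Its only resolver unfolds it into trees. Hence $\models^*$ is a conservative extension of $\models^2$.

\begin{lemma}\label{lem:res}
If $H$ conforms to $M$ via $h$ and $t$ is a state of $H$, then there is a resolver $\sigma$ such that, for all formulas $\varphi$ and abstract assignments $\chi$,
\[
(H,\chi^*,t)\models^2\varphi\iff(M_\sigma,\chi^*,(h(t),1))\models^2\varphi .
\]
\end{lemma}

\begin{proof}
Choose a fitting pattern $(\nu_s,\theta_s)\in\Theta(h(s))$ for every $s$. Encode tracks from $t$ by $c(t)=(h(t),1)$ and $c(\rho\cdot\tau(s,\alpha))=c(\rho)\cdot\theta_s(\alpha)$, where $s=\last(\rho)$. The equivalence in the definition of fitting shows, by induction on length, that $c$ is well defined and injective. Let $\sigma(c(\rho))$ be the pattern chosen for $\last(\rho)$, and complete $\sigma$ arbitrarily. Then $c$ gives an isomorphism between the trees of $t$ and $(h(t),1)$. It preserves projections to $Q^+$, and hence lifted assignments.
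\end{proof}

\subsection{Model Checking}

We first let an additional agent $e$ act as the resolver. Take a set $C$ of size $\max(|\Act|,\max_q|\Theta(q)|)$, with surjections $\pi:C\to\Act$ and $\pi_q:C\to\Theta(q)$. The CGS $N(M)$ has agents $\Ag\cup\{e\}$, actions $C$, and states $(q,i,\nu)\in Q\times[m]\times2^{\AP}$ labelled by $\nu$. Suppose that at $(q,i,\nu)$ the agents in $\Ag$ play $\bar c$ and $e$ plays $d$, with $\pi_q(d)=(\nu',\theta)$. The next state is then $(q',j,\nu')$, where $(q',j)=\theta(\pi(\bar c))$. This CGS has size polynomial in that of $M$.

Labels appear one step late in $N(M)$. Accordingly, let $\varphi^{\X}$ result from replacing each literal $\ell$ of $\varphi$ by $\X\ell$. Let $\flat$ bind all agents, including $e$, to a fresh variable $z$.

\begin{theorem}[Reduction]\label{thm:red}
For every sentence $\varphi$,
\begin{align*}
(M,q\models^*\varphi)=\top&\iff(N(M),(q,1,\emptyset))\models^2\forall z\,\flat\,\varphi^{\X},\\
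(M,q\models^*\varphi)=\bot&\iff(N(M),(q,1,\emptyset))\not\models^2\exists z\,\flat\,\varphi^{\X}.
\end{align*}
\end{theorem}

\begin{proof}
Fix a strategy $f$, and let $T_f$ be the set of tracks from $(q,1,\emptyset)$ that can arise when $e$ follows $f$. Let $\hat\rho$ be $\rho$ with its third components erased. On $T_f$ each third component is determined by $f$ and the preceding track, so $\rho\mapsto\hat\rho$ is injective there. For $\rho\in T_f$ ending at abstract state $q'$, put $\sigma(\hat\rho)=\pi_{q'}(f(\rho))$, and complete $\sigma$ arbitrarily. This identifies $T_f$ with the tree of $(q,1)$ in $M_\sigma$. The tree of any resolver $\sigma$ arises in this way: let $f(\rho)$ be a preimage of $\sigma(\hat\rho)$.

Let $\chi$ be defined on all agents, with $\chi(e)=f$. We claim that, for each subformula $\psi$ of $\varphi$, the formula $\psi^{\X}$ holds at $\rho\in T_f$ under $\chi$ iff $\psi$ holds at $\hat\rho$ under the assignment obtained by restricting strategies to $T_f$ and composing them with $\pi$. For literals, every successor of $\rho$ in $T_f$ carries the label of $\hat\rho$. For quantifiers, restriction and composition map the strategies of $N(M)$ onto those of the tree. For temporal operators, $e$ is never rebound, so the play stays in $T_f$ and corresponds to the play in $M_\sigma$. The Boolean and binding cases are immediate.

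As $\varphi$ is a sentence, the initial binding of $\Ag$ does not affect its truth. Quantifying over $z$ is thus the same as quantifying over resolvers.
\end{proof}

The next proof uses two classical facts (see \cite{Tho97}). Every set of labelled full $m$-ary trees that is definable in monadic second-order logic (MSO) is accepted by a computable nondeterministic parity automaton \cite{Rab69}. The winner of a finite parity game has a positional winning strategy \cite{EJ91}, and can be found in polynomial time when the number of priorities is fixed.

\begin{theorem}[Small Witnesses]\label{thm:small}
Fix a sentence $\varphi$ and an action set $\Act$. Then $(M,q\models^*\varphi)$ is computable in time polynomial in $\|M\|$. If it is not $\bot$, then some CGS with $O(|Q|)$ states conforms to $M$ and satisfies $\varphi$ at a state mapped to $q$.
\end{theorem}

\begin{proof}
A labelled tree $\lambda:\ACT^*\to2^{\AP}\times\ACT^{\ACT}$ describes a CGS $G_\lambda$ on its nodes. If $\lambda(w)=(\nu,\kappa)$, then $w$ has label $\nu$ and $\alpha$-successor $w\cdot\kappa(\alpha)$. The set $L$ of trees with $(G_\lambda,\varepsilon)\models^2\varphi$ is MSO-definable. Indeed, a track from the root is determined by its last node, so strategies are represented by partitions of the nodes into $|\Act|$ sets. Given such a partition for each agent, the next node of a play is first-order definable. The play from a node is the least set that contains it and is closed under this step, ordered by the prefix relation. Every clause of $\models^2$ therefore translates into MSO. Take a parity automaton for $L$, with state set $R$ and initial state $r_0$. It does not depend on $M$.

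For a pattern $P=(\nu,\theta)$, let $\kappa_P(\alpha)$ be the least $\beta$ with $\theta(\beta)=\theta(\alpha)$, and let $q_\alpha$ be the first component of $\theta(\alpha)$. Consider this parity game on $Q\times R$, with the priorities of $R$. At $(q',r)$, Eve chooses $P=(\nu,\theta)\in\Theta(q')$ and a transition $(r_\alpha)_{\alpha\in\ACT}$ from $r$ on the letter $(\nu,\kappa_P)$. Adam chooses $\alpha$, and the game moves to $(q_\alpha,r_\alpha)$. The game has size $O(\|M\|)$.

Suppose that $(M_\sigma,(q,1))\models^2\varphi$. Label each $w\in\ACT^*$ by $(\nu,\kappa_P)$, where $P=(\nu,\theta)$ is the pattern that $\sigma$ assigns to the state reached from $(q,1)$ by playing $w$. For the resulting $\lambda$, the trees of $\varepsilon$ in $G_\lambda$ and of $(q,1)$ in $M_\sigma$ are isomorphic. So $\lambda\in L$, and Eve wins from $(q,r_0)$ by following these patterns and an accepting run.

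Conversely, suppose that Eve wins from $(q,r_0)$, and fix a positional winning strategy. It generates a tree $\lambda$ together with an accepting run, so $\lambda\in L$. Define a CGS $H$ on $Q\times R\times\ACT$ as follows. If Eve chooses $P=(\nu,\theta)$ and $(r_\alpha)_\alpha$ at $(q',r)$, then $(q',r,\gamma)$ has label $\nu$ and $\alpha$-successor $(q_\beta,r_\beta,\beta)$, where $\beta=\kappa_P(\alpha)$. Keep only the states reachable from one state $t=(q,r_0,\gamma)$. Because of the third component, two joint actions have the same successor exactly when $\theta$ identifies them. Hence $H$ conforms to $M$ via the first projection. The tree of $t$ is isomorphic to that of $\varepsilon$ in $G_\lambda$, so $(H,t)\models^2\varphi$. By Lemma~\ref{lem:res}, some resolver makes $\varphi$ true.

Thus the value differs from $\bot$ iff Eve wins, and then $H$ is the required CGS. Applying the same test to $\neg\varphi$ determines the value.
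\end{proof}

\section{Bisimulations for SL}\label{sec:bis}

Proposition~\ref{prop:false} shows that SL can tell whether two joint actions lead to the same state. There is one exception, which arises when no later choice has a visible effect.

The \emph{trace} of a path is its sequence of labels, and $\Tr(s)$ is the set of traces from $s$. A state is \emph{inert} if it has exactly one trace, and \emph{live} otherwise. A track is inert or live according to its last state. Successors of inert states are inert. We write $u\doteq v$ if $u=v$, or if $u$ and $v$ are inert and have the same trace.

\begin{definition}[Strategic Bisimulation]
Let $G$ and $G'$ be CGSs, possibly with different action sets. A relation $B\subseteq\St\times\St'$ is a \emph{strategic bisimulation} if every $(s,s')\in B$ has $V(s)=V'(s')$ and admits a relation $Z\subseteq\Act\times\Act'$, total in both directions, with the following properties. Whenever $\alpha\,Z\,\alpha'$ and $\beta\,Z\,\beta'$ componentwise,
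\begin{enumerate}[label=(B\arabic*),leftmargin=40pt,itemsep=0pt]
\item $(\tau(s,\alpha),\tau'(s',\alpha'))\in B$;
\item $\tau(s,\alpha)\doteq\tau(s,\beta)$ iff $\tau'(s',\alpha')\doteq\tau'(s',\beta')$.
\end{enumerate}
\end{definition}

We record two consequences. First, equality of labels, totality and (B1) let us match paths step by step. So related states have the same traces, even without (B2). Second, $\doteq$ is equality on live states. By (B2), the live pairs $(\tau(s,\alpha),\tau'(s',\alpha'))$ with $\alpha\,Z\,\alpha'$ therefore form a bijection between the live successors of $s$ and those of $s'$.

Fix $(s,s')\in B$, and fix a relation $Z$ for each pair in $B$. Iterating these bijections gives a bijection $\rho\mapsto\rho'$ between the live tracks from $s$ and those from $s'$. The last states of $\rho$ and $\rho'$ are related, and we write $Z_\rho$ for their action relation. Assignments $\chi,\chi'$ with the same domain \emph{match} if $\chi(l)(\rho)\,Z_\rho\,\chi'(l)(\rho')$ for all $l$ in the domain and all live $\rho$. The next lemma extends the invariance under local isomorphism of \cite{MMPV17}.

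\begin{lemma}\label{lem:inv}
Matching assignments satisfy the same formulas at corresponding live tracks. Any two assignments satisfy the same formulas at inert tracks whose last states have the same trace. In particular, $s\equiv s'$.
\end{lemma}

\begin{proof}
All plays from an inert track have the same trace and visit only inert tracks. By induction on formulas, a formula holds at such a track iff that trace satisfies the LTL formula obtained by erasing quantifiers and bindings. This proves the second claim.

We prove the first by induction on formulas. Literals and Boolean connectives are immediate, and bindings preserve matching. Each $Z_\rho$ is total in both directions, so every strategy on either side has a matching strategy on the other. This settles both quantifiers. Finally, the plays of matching assignments pass through corresponding live tracks, either forever or until they simultaneously enter $B$-related inert states. From then on, they are at inert states with equal traces at every step. By the induction hypothesis and the second claim, the arguments of a temporal operator have the same values at each position of the two plays.
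\end{proof}

\begin{theorem}[Hennessy--Milner Property]\label{thm:hm}
For any two CGSs with finite action sets, $\equiv$ is the largest strategic bisimulation between them.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, it suffices to show that $\equiv$ is a strategic bisimulation. Let $s\equiv s'$. Their labels agree, because atoms are sentences.

Let $W$ be the finite set of successors of $s$ and $s'$. Choose a finite set $\Gamma$ of sentences that separates every two inequivalent members of $W$. If $u,v\in W$ and $|\Tr(u)\cup\Tr(v)|>1$, then some trace of $u$ differs from some trace of $v$. Choose $K$ so that, for all such $u,v$, a difference can be found at a position at most $K$. With $\bar z$ a tuple of $n$ distinct fresh variables, put
\[
\same(\bar x,\bar y)=\forall\bar z\bigwedge_{0\le k\le K}\ \bigwedge_{p\in\AP}\big((\bar x)\X(\bar z)\X^kp\ \leftrightarrow\ (\bar y)\X(\bar z)\X^kp\big).
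\]

Suppose that $\bar x$ and $\bar y$ play $\alpha$ and $\beta$ at $s$, and let $u=\tau(s,\alpha)$ and $v=\tau(s,\beta)$. We claim that $\same(\bar x,\bar y)$ holds at $s$ iff $u\doteq v$. If $u=v$, both sides of each equivalence follow $\bar z$ from the same track. If $u$ and $v$ are inert with the same trace, both sides read that trace. Otherwise $u\ne v$, and there are paths from $u$ and from $v$ whose labels differ at some position $k\le K$. No track extends both $su$ and $sv$. One choice of $\bar z$ can therefore follow the first path after $su$ and the second after $sv$, which falsifies the formula. The claim holds at $s'$ for the same reasons.

Take variables $x_c$ for $c\in\Act$ and $y_d$ for $d\in\Act'$. A \emph{test} is a formula $\same(\bar v,\bar w)$ or $(\bar v)\X\gamma$, where $\gamma\in\Gamma$ and $\bar v,\bar w$ are $n$-tuples of these variables. There are finitely many tests. At $s$ and at $s'$, their truth depends only on the first action of each variable. For $h:\Act'\to\Act$, let $\delta_h$ be the conjunction of the tests and negated tests that hold at $s$ when each $x_c$ starts with $c$ and each $y_d$ starts with $h(d)$. The sentence
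\[
\exists(x_c)_{c\in\Act}\ \forall(y_d)_{d\in\Act'}\ \bigvee_{h:\Act'\to\Act}\delta_h
\]
holds at $s$, and hence at $s'$. Let $g(c)$ be the first action of the witness for $x_c$ at $s'$. Let each $y_d$ start with $d$, and choose $h$ so that $\delta_h$ holds at $s'$. The relation
\[
Z=\{(c,g(c)):c\in\Act\}\cup\{(h(d),d):d\in\Act'\}
\]
is total in both directions. Each of its pairs consists of the first actions of one variable at $s$ and at $s'$. Hence any $\alpha\,Z\,\alpha'$ are the first joint actions of one tuple of variables on the two sides. All tests agree on the two sides. Those involving $\Gamma$ give (B1), and those involving $\same$ give (B2).
\end{proof}

\section{Three-valued Abstraction for SL}\label{sec:abs}

We keep the abstract states of \cite{BFJMM23}, and record at each class the patterns of its members.

\begin{definition}[Abstraction]\label{def:abs}
Let $G$ be a CGS and $\approx$ an equivalence on its states with finitely many classes. For a state $s$, list its distinct successors in order of first occurrence along $\ACT$. Put $\theta_s(\alpha)=([\tau(s,\alpha)],i)$ if $\tau(s,\alpha)$ is the $i$-th member of its class in this list. The \emph{pattern of $s$} is $(V(s),\theta_s)$. The \emph{abstraction} of $G$ is $\Pat(G)=\langle\St/{\approx},\Act,\Theta\rangle$, where $\Theta(q)$ is the set of patterns of the members of $q$. It is \emph{lossless} if no sentence has value $\uval$ at any class.
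\end{definition}

The model $\Pat(G)$ is always finite. If $G$ is finite, then $\|\Pat(G)\|\le|\St|$, and $\Pat(G)$ is computable in polynomial time. We identify abstractions that differ only in the names of the classes.

\begin{theorem}[Preservation]\label{thm:main}
Let $G$ be a CGS with finitely many actions, let $\approx$ have finitely many classes, and let $M=\Pat(G)$. Under perfect recall, the following hold.
\begin{enumerate}
\item \emph{(Soundness)} For every formula $\varphi$, abstract assignment $\chi$ defined on its free variables and agents, class $q$ and state $t\in q$,
\begin{align*}
(M,\chi,q\models^*\varphi)=\top&\ \Rightarrow\ (G,\chi^*,t)\models^2\varphi,\\
(M,\chi,q\models^*\varphi)=\bot&\ \Rightarrow\ (G,\chi^*,t)\not\models^2\varphi.
\end{align*}
\item \emph{(Optimality)} A sentence $\varphi$ has value $\uval$ at $q$ iff there is a finite CGS $G'$, with an equivalence on its states, such that $\Pat(G')=M$ and the class $q$ of $G'$ contains a state satisfying $\varphi$ and a state violating it. For fixed $\varphi$ and $\Act$, it suffices that $G'$ have $O(\|M\|)$ states.
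\item \emph{(Losslessness)} $M$ is lossless iff $s\approx t$ implies $s\equiv t$ for all states $s,t$ of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Soundness.} The pattern of each state fits it, so $G$ conforms to $M$ via $s\mapsto[s]$. Apply Lemma~\ref{lem:res}.

\smallskip\noindent
\underline{Optimality.} If $G'$ exists, soundness for $G'$ excludes both defined values. Conversely, suppose that the value is $\uval$. Theorem~\ref{thm:small}, applied to $\varphi$ and $\neg\varphi$, gives conforming CGSs $H_+$ and $H_-$ with $O(|Q|)$ states. They satisfy and violate $\varphi$, respectively, at states mapped to $q$.

We add a component that realises every pattern. Fix $P_r\in\Theta(r)$ for each $r\in Q$. Let $H_0$ have the states $(r,i,P)$ with $r\in Q$, $i\in[m]$ and $P\in\Theta(r)$. If $P=(\nu,\theta)$, this state has label $\nu$, and its $\alpha$-successor is $(r',j,P_{r'})$, where $(r',j)=\theta(\alpha)$. Under the first projection, $P$ fits $(r,i,P)$.

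Let $G'$ be the disjoint union of $H_+$, $H_-$ and $H_0$, and relate two states if they have the same image in $Q$. The pattern of a state in Definition~\ref{def:abs} is determined by its label, the classes of its $\alpha$-successors, and the equalities between these successors. So a state of $G'$ that is fitted by a pattern of $M$ has exactly that pattern. Hence every pattern occurring in class $r$ of $G'$ lies in $\Theta(r)$, and $H_0$ ensures that all of $\Theta(r)$ occurs. Thus $\Pat(G')=M$.

\smallskip\noindent
\underline{Losslessness.} If $M$ is lossless, soundness shows that the members of a class satisfy the same sentences. Conversely, suppose that $\approx$ is contained in $\equiv$, and let $H$ conform to $M$ via $h$. We show that
\[
B=\{(u,s)\in\St_H\times\St_G:\ s\equiv t\text{ for some, equivalently every, }t\in h(u)\}
\]
is a strategic bisimulation.

Let $(u,s)\in B$, and choose $t\in h(u)$ whose pattern fits $u$. Then $u$, $t$ and $s$ have the same label. By Theorem~\ref{thm:hm}, there is an action relation $Z$ for the pair $t\equiv s$. If $\alpha\,Z\,\alpha'$, then
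\[
\tau_G(t,\alpha)\in h(\tau_H(u,\alpha))\qquad\text{and}\qquad\tau_G(t,\alpha)\equiv\tau_G(s,\alpha').
\]
So $Z$ satisfies (B1) for $(u,s)$. As this holds for every pair in $B$, related states have the same traces.

In particular, $\tau_H(u,\alpha)$ and $\tau_G(t,\alpha)$ have the same traces for every $\alpha$. Since the pattern of $t$ fits $u$, two joint actions have the same successor at $u$ iff they do at $t$. Together, these facts give
\[
\tau_H(u,\alpha)\doteq\tau_H(u,\beta)\iff\tau_G(t,\alpha)\doteq\tau_G(t,\beta).
\]
Hence (B2) for $(u,s)$ follows from (B2) for $(t,s)$.

Now take $H=M_\sigma$. By Lemma~\ref{lem:inv}, the state $(q,1)$ satisfies the same sentences as the members of $q$, whatever $\sigma$ is. So every sentence has a defined value at $q$.
\end{proof}

\begin{corollary}[Monotonicity]
Let ${\approx'}\subseteq{\approx}$ both have finitely many classes. If a sentence has a defined value at the $\approx$-class of a state, it has the same value at its $\approx'$-class.
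\end{corollary}

\begin{proof}
Let $M$ and $M'$ be the two abstractions. If the $\approx'$-pattern of $t$ fits a state of $M'_\sigma$, then so does its $\approx$-pattern, once each class is replaced by the class containing it. So every $M'_\sigma$ conforms to $M$, and Lemma~\ref{lem:res} applies.
\end{proof}

By Theorem~\ref{thm:main}, a CGS has a lossless abstraction iff $\equiv$ has finitely many classes on it, and then $\equiv$ gives the coarsest one. To compute it, we use that isomorphism of finite relational structures reduces in polynomial time to graph isomorphism \cite{Mil79}, which is decidable in quasi-polynomial time \cite{Bab16}.

\begin{theorem}[Coarsest Lossless Abstraction]\label{thm:gi}
The relation $\equiv$ on a finite CGS, given by its transition table, is computable in polynomial time with an oracle for graph isomorphism, and hence in quasi-polynomial time. With at least two agents and two atoms, graph isomorphism reduces in polynomial time to deciding whether $\Pat(G)$ is lossless for given $G$ and $\approx$.
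\end{theorem}

\begin{proof}
The relation $\doteq$ is computable in polynomial time. Indeed, $|\Tr(u)\cup\Tr(v)|=1$ iff no pair with different labels is reachable from $(u,v)$ in the synchronous product of the underlying graph with itself.

Let $E_0$ be equality of labels. Let $E_{k+1}$ consist of the pairs in $E_k$ that admit a relation $Z$, total in both directions, satisfying (B1) for $E_k$ and (B2). Identities, converses and compositions of action relations show that each $E_k$ is an equivalence. The sequence stabilises within $|\St|$ rounds at the largest strategic bisimulation, which is $\equiv$.

It remains to test whether $Z$ exists. Associate with $s$ a structure on $\Act$. It has an $n$-ary relation $\{\alpha:\tau(s,\alpha)\in D\}$ for each class $D$ of $E_k$, and the $2n$-ary relation $\{(\alpha,\beta):\tau(s,\alpha)\doteq\tau(s,\beta)\}$. We need a relation $Z$, total in both directions, under which related tuples agree on all relations of the structures of $s$ and $s'$. Call two actions \emph{twins} if exchanging one for the other at a single coordinate never changes membership in a relation. This equivalence is computable in polynomial time, and changing coordinates one at a time shows that the quotient structure is well defined. If $Z$ is as required, $c\,Z\,d$ and $c'\,Z\,d'$, then totality shows that $c,c'$ are twins iff $d,d'$ are. So $Z$ induces an isomorphism of the quotients. Conversely, any such isomorphism pulls back to a suitable $Z$. One oracle call thus decides each test.

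For hardness, take two simple graphs on the same vertex set, and use that set as $\Act$. Create one state for each graph, and three absorbing states with distinct labels. The state of a graph moves to the first, second or third of them according as $a_1$ and $a_2$ choose equal, adjacent, or distinct non-adjacent vertices. Let $\approx$ merge only the two graph states. An action relation for this pair must preserve and reflect equality and adjacency, so it is a graph isomorphism. Conversely, an isomorphism makes this pair, together with the identity on the absorbing states, a strategic bisimulation. Theorems~\ref{thm:hm} and~\ref{thm:main} finish the proof.
\end{proof}

\section{Comparison with May/Must Abstraction}\label{sec:comp}

In this section $G$ is finite, as in \cite{BFJMM23}. Call two successors of one state \emph{siblings}.

\begin{theorem}[Scope of May/Must Preservation]\label{thm:scope}
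The implications \eqref{eq:old} hold if $u\approx v$ implies $u\doteq v$ for all siblings $u,v$. If $\A(G)$ is standard, this condition is also necessary.
\end{theorem}

\begin{proof}
Assume the condition and fix $t$. If two distinct tracks from $t$ have the same projection to classes, they first differ at distinct equivalent siblings, so both tracks are inert. The projection is therefore injective on live tracks, and every concrete strategy agrees on all live tracks with the lift of some may strategy. By Lemma~\ref{lem:inv}, with $B$ and every $Z$ the identity, replacing a strategy by this lift changes the truth of no formula.

We now prove \eqref{eq:old} at every track from $t$ and its projection, by induction on formulas. Literals, Boolean connectives and bindings are immediate. When a must strategy witnesses the value of a quantifier, its lift is a concrete witness. When the value is established over all may strategies, the induction hypothesis covers their lifts, and the previous paragraph extends this to all concrete strategies. For temporal operators, the play of $\chi^*$ projects to a may play of $\chi$, which handles $\top$. Any must play of $\chi$ equals this projection, since a must successor of $[s]$ under $\alpha$ can only be $[\tau(s,\alpha)]$. This handles $\bot$.

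For necessity, let $\A(G)$ be standard. Then every state has the same traces as its class. Suppose that $s$ has successors $u\approx v$ for which $u\doteq v$ fails. They have the same traces, so they are distinct and live. Hence $[s]$ has fewer live successors than $s$, and no strategic bisimulation relates the two. By Theorem~\ref{thm:hm} and closure under negation, some sentence holds at $[s]$ and fails at $s$. Its $\models^3$-value at $[s]$ is $\top$, contrary to \eqref{eq:old}.
\end{proof}

\begin{corollary}
If $\approx$ relates no two distinct siblings, then every defined $\models^3$-value of a sentence in $\A(G)$ is also its $\models^*$-value in $\Pat(G)$.
\end{corollary}

\begin{proof}
The model $\Pat(G)$ determines $\A(G)$, and it shows whether distinct siblings are related. If the $\models^*$-value were $\uval$, the CGS $G'$ of Theorem~\ref{thm:main}(2) would contradict Theorem~\ref{thm:scope}. So both values are defined, and both equal the value in $G$.
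\end{proof}

The gain in precision can be unbounded, even where \eqref{eq:old} holds.

\begin{proposition}
For every $k\ge2$ there is a CGS with $k+1$ states, one agent $a$ and two actions, and a state $s_0$ satisfying $\varphi=\exists x(a,x)\Alw p$, with the following properties. It has a lossless abstraction with two classes that merges no distinct siblings. Yet $(\A(G),[s_0]\models^3\varphi)=\top$ only if $\approx$ is the identity.
\end{proposition}

\begin{proof}
Take a ring of states $s_0,\dots,s_{k-1}$ labelled by $p$, and an absorbing sink with empty label. Let $b_i=0$ for $i<k-1$, and $b_{k-1}=1$. At $s_i$, action $b_i$ leads to $s_{(i+1)\bmod k}$ and the other action leads to the sink. Relating $b_i$ to $b_j$ and $1-b_i$ to $1-b_j$ shows that all ring states are strategically bisimilar. By Theorem~\ref{thm:main}, the partition into ring and sink is lossless.

Suppose now that the $\models^3$-value is $\top$ for some $\approx$. The play of the lifted must strategy projects to a may play, so it visits only classes where $p$ is $\top$. It therefore goes round the ring, and the sink is alone in its class. It also uses both actions, so $\Act^{\must}=\Act$, and both actions preserve $\approx$. For $i\ne j$, the action sequence that takes $s_i$ once round the ring takes $s_j$ to the sink. Hence $s_i\not\approx s_j$.
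\end{proof}

Finally, our results give the most precise sound semantics of sentences on the unchanged abstract models of \cite{BFJMM23}. By Proposition~\ref{prop:false}, it cannot agree with $\models^2$ on all standard models.

\begin{corollary}
Given $\A(G)$, a class $q$ and a sentence $\varphi$, it is decidable whether $\varphi$ holds at all members of $q$ in all finite CGSs with abstraction $\A(G)$.
\end{corollary}

\begin{proof}
Let $M$ have, at each class $r$, all patterns $(\nu,\theta)$ such that $\nu$ agrees with the atoms defined at $r$ and $\theta(\alpha)\in\tau^{\may}(r,\alpha)\times[m]$ for all $\alpha$. Every CGS with abstraction $\A(G)$ conforms to $M$. So the answer is positive if $(M,q\models^*\varphi)=\top$, by Lemma~\ref{lem:res}. Otherwise Theorem~\ref{thm:small} gives a finite conforming $H$ that violates $\varphi$ at a state mapped to $q$. Add $H$ to $G$ as a disjoint component, placing each state in the class to which it is mapped. This changes no abstract label and no may transition, and so leaves $\A(G)$ unchanged. The answer is then negative. Theorem~\ref{thm:red} decides which case applies.
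\end{proof}

\section{Conclusion}

Recording which joint actions lead to the same concrete successor gives a state abstraction that is sound for all of SL and agrees with the two-valued semantics when nothing is merged. It leaves a sentence undefined only when the abstract model does not determine it, and it is lossless on every finite partition on which a sound method could be. These results assume perfect recall and finitely many actions, and we make no claim for memoryless strategies. The dependence on the formula remains non-elementary, since ordinary model checking is a special case. We have not implemented the method, and its practical cost remains to be measured.

\begin{thebibliography}{99}\small

\bibitem{AGJ04} L.~de Alfaro, P.~Godefroid, and R.~Jagadeesan. Three-valued abstractions of games: Uncertainty, but with precision. In \emph{LICS}, 2004.

\bibitem{Bab16} L.~Babai. Graph isomorphism in quasipolynomial time. In \emph{STOC}, 2016.

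\bibitem{BDM18} F.~Belardinelli, C.~Dima, and A.~Murano. Bisimulations for logics of strategies: A study in expressiveness and verification. In \emph{KR}, pages 425--434, 2018.

\bibitem{BFJMM23} F.~Belardinelli, A.~Ferrando, W.~Jamroga, V.~Malvone, and A.~Murano. Scalable verification of Strategy Logic through three-valued abstraction. In \emph{IJCAI}, pages 46--54, 2023. arXiv:2310.17219.

\bibitem{BG00} G.~Bruns and P.~Godefroid. Generalized model checking: Reasoning about partial state spaces. In \emph{CONCUR}, 2000.

\bibitem{CDJ96} E.~Casanovas, P.~Dellunde, and R.~Jansana. On elementary equivalence for equality-free logic. \emph{Notre Dame Journal of Formal Logic}, 37(3), 1996.

\bibitem{CHP10} K.~Chatterjee, T.~A. Henzinger, and N.~Piterman. Strategy logic. \emph{Information and Computation}, 208(6), 2010.

\bibitem{DN05} D.~Dams and K.~S. Namjoshi. Automata as abstractions. In \emph{VMCAI}, 2005.

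\bibitem{EJ91} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.

\bibitem{GHPW19} J.~Gutierrez, P.~Harrenstein, G.~Perelli, and M.~Wooldridge. Nash equilibrium and bisimulation invariance. \emph{Logical Methods in Computer Science}, 15(3), 2019.

\bibitem{HM85} M.~Hennessy and R.~Milner. Algebraic laws for nondeterminism and concurrency. \emph{Journal of the ACM}, 32(1), 1985.

\bibitem{LM13} F.~Laroussinie and N.~Markey. Satisfiability of ATL with strategy contexts. In \emph{GandALF}, 2013. arXiv:1307.4478.

\bibitem{Mil79} G.~L. Miller. Graph isomorphism, general remarks. \emph{Journal of Computer and System Sciences}, 18(2), 1979.

\bibitem{MMPV14} F.~Mogavero, A.~Murano, G.~Perelli, and M.~Y. Vardi. Reasoning about strategies: On the model-checking problem. \emph{ACM Transactions on Computational Logic}, 15(4), 2014.

\bibitem{MMPV17} F.~Mogavero, A.~Murano, G.~Perelli, and M.~Y. Vardi. Reasoning about strategies: On the satisfiability problem. \emph{Logical Methods in Computer Science}, 13(1), 2017.

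\bibitem{Rab69} M.~O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Transactions of the AMS}, 141, 1969.

\bibitem{RT07} F.~Ranzato and F.~Tapparo. Generalized strong preservation by abstract interpretation. \emph{Journal of Logic and Computation}, 17(1), 2007.

\bibitem{SG06} S.~Shoham and O.~Grumberg. 3-valued abstraction: More precision at less cost. In \emph{LICS}, 2006.

\bibitem{SJK26} E.~\'Sliwka, W.~Jamroga, and D.~Kurpiewski. Towards losless abstraction for strategic abilities in hierarchical models. arXiv:2612.14436, 2026.

\bibitem{Tho97} W.~Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, volume~3. Springer, 1997.

\end{thebibliography}
\end{document}
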